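\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,enumitem,algorithm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\allowdisplaybreaks[4]

\begin{document}

\title{Peak-Gain Scaling for Real-Time Cooperative Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the number of iterations after which a cooperative linear Model Predictive Control (MPC) scheme satisfies its constraints exactly. The setting has a quadratic cost, bounded local polyhedra around the origin, a zero terminal state, and a coordinator that solves equality-constrained quadratic programs with one fixed Hessian. Let $n$ be the number of inequalities, and let the width $\tau$ bound the degrees of freedom shared across each cut of their list. For a suitable Hessian, the coordinator's correction is within a factor $O(\min\{\tau,\sqrt{\tau\log(2n/\tau)}\})$ of the smallest possible correction in the maximum norm. This order is optimal over subspaces of given width. A polynomial-time offline design attains $O(\sqrt\tau\log n)$. With that design, $O(\beta\sqrt\tau\,\epsilon^{-1}\log n\log(n/\epsilon))$ iterations of a splitting method give constraint satisfaction and nominal exponential stability on $1-\epsilon$ times the feasible set, where $\beta$ measures the asymmetry of the constraints. The entries of the system matrices do not appear in this bound. On an explicit chain of $M$ subsystems, $O(\log^2M)$ iterations suffice, whereas cold-started ALADIN needs $\Omega(\sqrt M)$ with every fixed stage-wise scaling.
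\end{abstract}

\section{Introduction}

Real-time model predictive control (MPC) of a large network needs an iteration budget that is fixed in advance. A common architecture alternates small local problems with a coupled quadratic program (QP) that enforces the dynamics, as in the ALADIN method~\cite{aladin}. If the Hessian of this QP is constant, its factorization can be stored. Jiang \emph{et al.}~\cite{source} combine this architecture with relaxed barriers~\cite{feller} and with a splitting in both time and space. They prove stability for a finite budget, but they point out two gaps. The budget involves constants that are hard to estimate, and their analysis yields no region free of constraint violations.

Constraint tightening can restore feasibility of such schemes~\cite{shi}, and first-order MPC solvers have explicit certificates~\cite{richter,patrinos} that improve with a well-chosen metric~\cite{giselsson}. These results depend on condition numbers, contraction rates, or multiplier bounds. Other bounds avoid such quantities but grow polynomially with the problem size. With $n$ inequalities and accuracy $\epsilon$, interior-point methods take $\widetilde O(\sqrt n)$ linear solves~\cite{renegar}, and maximum-norm regression takes $\widetilde O(n^{1/3}\epsilon^{-2/3})$~\cite{ball}. In both bounds, $n$ can be replaced by the number of free variables~\cite{ls,jls}, which still grows with the horizon and with the network. These methods also change the Hessian at every step. In~\cite{dly}, small treewidth reduces the cost of the interior-point steps but not their number. Experiments nevertheless suggest that iteration counts need not grow with the network~\cite{stomberg}.

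This paper shows that, for a fixed constraint margin and up to logarithms, the size of the problem can be replaced by its \emph{width}. For a chain of $M$ subsystems of bounded dimension and a horizon $N$, the budget is of order $\sqrt{\min\{M,N\}}$ times logarithms. This holds for all values of the system matrices, and it needs only one factorization. The idea is to choose the Hessian of the coupled QP for its peak gain rather than for its condition number.

The closest precedents concern special classes of subspaces. Projections of small peak gain precondition undirected flow problems~\cite{sherman13,klos}. Electrical flows have small average gain~\cite{srs}, and mixtures of many of them have small worst-case gain~\cite{goranci}. The peak gain of a stable time-invariant filter is bounded through its order and its $H_\infty$ norm~\cite{bd}. For a general subspace, the classical bound is the square root of its dimension~\cite{ks}. We obtain a sharp bound in terms of the width, for arbitrary subspaces and a single least-squares projection.

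Section~\ref{sec:pre} introduces the problem and states the first contribution, Theorem~\ref{thm:gain}, which determines the order of the best peak gain. Section~\ref{sec:main} gives the offline design (Theorem~\ref{thm:design}), the iteration bound (Theorem~\ref{thm:iter}), and the closed-loop guarantee (Theorem~\ref{thm:loop}). Section~\ref{sec:ex} separates the scheme from ALADIN with a fixed scaling, and Section~\ref{sec:con} concludes.

\textit{Notations:} The vector of ones is $\one$. Inequalities, squares, and exponentials of vectors are entrywise. We write $\|y\|_H^2=y^\top Hy$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The symbol $\widetilde O$ hides logarithms. All arithmetic is exact.

\section{Preliminaries}
\label{sec:pre}

We first state the MPC problem. We then define the peak gain of its coupled QP and determine how small this gain can be made.

\subsection{Constrained Linear MPC}

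Consider $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\mathcal X\subset\mathbb R^{n_{\rm x}}$, $u_k\in\mathcal U\subset\mathbb R^{n_{\rm u}}$, and stage cost $l(x,u)=x^\top Qx+u^\top Ru$.

\begin{Assumption}
\label{ass}
The sets $\mathcal X$ and $\mathcal U$ are products, over $M$ subsystems, of bounded polyhedra with the origin in their interiors. The weights $Q,R\succ0$ are block diagonal over the subsystems.
\end{Assumption}

Fix $N\ge2$, impose $x_N=0$, and stack $y=(u_0,x_1,u_1,\dots,x_{N-1},u_{N-1})$. The dynamics become $Dy=e(x_0)$ with $e$ linear. The inequalities become
\[
y\in\Y:=\{y:Gy\le\one\},
\]
where $G$ has $n\ge2$ rows and full column rank. Each row involves one subsystem at one time. Let $\beta\ge1$ satisfy $Gy\ge-\beta\one$ on $\Y$, so that $\beta=1$ for symmetric constraints. Set
\[
J(y)=\sum_{k=0}^{N-1}l(x_k,u_k)-x_0^\top Qx_0,\qquad \bar J=\max_{y\in\Y}J(y).
\]
Both $\beta$ and $\bar J$ are determined by local data. For $\epsilon\in[0,1)$, define
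\begin{equation}
\label{eq:mpc}
V_\epsilon(x_0)=\min\{J(y):Dy=e(x_0),\ y\in(1-\epsilon)\Y\}.
\end{equation}
The MPC problem is the case $\epsilon=0$. We call its feasible points \emph{admissible}, and $\mathcal X_N$ is the set of $x_0\in\mathcal X$ that have one. By linearity, \eqref{eq:mpc} is feasible for all $x_0\in(1-\epsilon)\mathcal X_N$.

\subsection{Peak Gain of the Coupled QP}

For weights $w\in\mathbb R^n$, $w>0$, let $W=\mathrm{diag}(w)$ and $H=G^\top WG$. This Hessian is block diagonal over subsystems and times, and it is diagonal for box constraints. The coupled QP is
\begin{equation}
\label{eq:qp}
\pi(y)=\arg\min_{\bar y}\ \tfrac12\|\bar y-y\|_H^2\quad\text{s.t.}\quad D\bar y=e(x_0).
\end{equation}
Let $\V=\{Gy:Dy=0\}$, let $P_w$ be the orthogonal projector onto $W^{1/2}\V$, and set
\[
K_w=W^{-1/2}(I-P_w)W^{1/2}.
\]
Then $I-K_w$ is the $W$-orthogonal projection onto $\V$. Hence
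\begin{equation}
\label{eq:corr}
G(y-\pi(y))=K_wG(y-y')\quad\text{whenever }Dy'=e(x_0).
\end{equation}
We call $\|K_w\|_\infty$ the \emph{peak gain}. By~\eqref{eq:corr}, the largest change that \eqref{eq:qp} makes to any constraint value is within this factor of the least possible.

For a subspace $\V\subseteq\mathbb R^n$ and an index set $\I$, let $\V_\I$ consist of the vectors of $\V$ supported in $\I$, and put
\[
\rho(\I)=\dim\V-\dim\V_\I-\dim\V_{\I^c}.
\]
We say that $\V$ has \emph{width at most} $\tau$ if $\rho(\{1,\dots,k\})\le\tau$ for every $k$. In coding theory this is the trellis state complexity~\cite{kashyap}. We always take $\tau$ to be an integer with $1\le\tau\le n$.

Small width alone does not give a small gain. The line spanned by $(\sqrt{n-1},1,\dots,1)$ has width one, but its gain for $w=\one$ is at least $\sqrt{n-1}/2$. The right weights remove this growth.

\begin{Theorem}
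\label{thm:gain}
Let $\Lambda_\star=2\min\{\tau+1,\sqrt{\tau(1+\ln(n/\tau))}\}$.
\begin{enumerate}[leftmargin=15pt]
\item[a)] Every subspace of $\mathbb R^n$ of width at most $\tau$ satisfies $\inf_{w>0}\|K_w\|_\infty\le\Lambda_\star$.
\item[b)] There is an absolute constant $c_0>0$ with the following property. For all $1\le\tau\le n$, some subspace of $\mathbb R^n$ of width at most $\tau$ satisfies $\|I-\Pi\|_\infty\ge c_0\Lambda_\star$ for every linear projection $\Pi$ onto it.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:gain}. Part a) has two steps. We first bound the $w$-average of the row sums of $K_w$ for every $w$. This extends the Hankel-operator argument of~\cite{bd} beyond time invariance by using $w$ as a clock. A fixed-point argument then turns the average into a maximum. Part b) combines the Hadamard example of~\cite{sobczyk} with alternate Haar levels, which also appear in~\cite{dko}.

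\section{Real-Time Distributed MPC Scheme}
\label{sec:main}

This section turns the gain bound into a controller. We bound the width of network problems, compute suitable weights offline, and then give the online iteration.

\subsection{Network Structured LTI Systems}

Let $B$ be block diagonal over the subsystems. For $i\ne j$, let the block $A_{i,j}$ vanish unless $\{i,j\}$ is an edge of a given graph. Suppose that each subsystem has at most $\bar n$ states and inputs in total.

\begin{Lemma}
\label{lem:width}
If the rows of $G$ are listed by time, then $\V$ has width at most $n_{\rm x}+n_{\rm u}$. If they are listed by subsystem, then $\V$ has width at most $N\bar n\max_i|\mathcal S_i|$. Here $\mathcal S_i$ consists of $i$ and the endpoints of all edges between $\{1,\dots,i\}$ and its complement.
\end{Lemma}

To see this, consider a cut within, or at the end of, the rows of time $k$. If $Dy=0$ and $(x_k,u_k)=0$, then the parts of $y$ before and after time $k$ solve the homogeneous dynamics separately. Thus $\V_\I\oplus\V_{\I^c}$ has codimension at most $n_{\rm x}+n_{\rm u}$ in $\V$. For a cut at subsystem $i$, the same splitting holds when all variables of the subsystems in $\mathcal S_i$ vanish. This proves the lemma.

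For a chain, we may therefore take $\tau\le\bar n\min\{M,2N\}$. For a square grid, $\tau=O(\bar n\min\{M,N\sqrt M\})$. For every graph, $\tau\le\bar nM$, whatever the horizon. A single coupled QP already gives a region without violations.

\begin{Corollary}
Under Assumption~\ref{ass}, if $\V$ has width at most $\tau$, there are weights for which $\pi(0)$ is admissible for every $x_0\in\mathcal X_N/(\beta(2\tau+3))$.
\end{Corollary}

Indeed, Theorem~\ref{thm:gain} gives $\|K_w\|_\infty\le2\tau+3$. For such $x_0$, there is a solution $y'$ of the dynamics with $\|Gy'\|_\infty\le1/(2\tau+3)$, and $G\pi(0)=K_wGy'$ by~\eqref{eq:corr}. On a chain, this fraction of $\mathcal X_N$ is bounded below independently of $M$.

\subsection{Offline Scaling Design}

The weights in Theorem~\ref{thm:gain} come from Brouwer's theorem. Algorithm~\ref{alg:w} computes weights that are almost as good. We write $w[i,j]$ for the sum of $w_k$ over all $k$ between $i$ and $j$, both included.

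\begin{algorithm}[htbp]
\caption{Offline choice of the weights.}
\label{alg:w}
\textbf{Initialization:} $w=\one$ and $\Gamma=4\tau\ln(4n)$.\\
\textbf{Repeat:}
\begin{enumerate}[leftmargin=12pt]
\item Compute $m_i=\sum_j(P_w)_{ij}^2\,(w[i,j]-w_i)$ for all $i$.
\item Stop if $m_i\le\Gamma w_i$ for all $i$.
\item Double $w_i$ for one index with $m_i>\Gamma w_i$.
\end{enumerate}
\end{algorithm}

Given the final weights, let $h=\lceil\log_2(2n)\rceil$ and define
\begin{equation}
\label{eq:S}
S_{ij}=\frac{w_j}{2(h+1)}\sum_{0\le s\le h:\ w[i,j]\le2^s}2^{-s}.
\end{equation}
The matrix $S$ averages over windows of all dyadic sizes.

\begin{Theorem}
\label{thm:design}
Let $\V\subseteq\mathbb R^n$, $n\ge2$, have width at most $\tau$. Algorithm~\ref{alg:w} stops after at most $n$ doublings, with $\one^\top w\le2n$. Moreover, $S\one\le\one$, and for all $z\in\mathbb R^n$,
\begin{equation}
\label{eq:dom}
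(K_wz)^2\le\Lambda^2\,Sz^2,\qquad \Lambda:=6\sqrt\tau\,\ln(4n).
\end{equation}
In particular, $\|K_w\|_\infty\le\Lambda$.
\end{Theorem}

Each pass computes one projector, so the design takes polynomially many arithmetic operations. The proof, in Appendix~\ref{app:design}, assigns a log-determinant to each side of each cut, in the spirit of Lewis weights~\cite{lewis}. Every doubling is paid for by an increase of these potentials, whose ranges depend on $\tau$ rather than on $\dim\V$.

\subsection{Real-Time Iteration}

Fix $w$, $S$, and $\Lambda$ from Theorem~\ref{thm:design}, and write $K=K_w$ and $C=G/\beta$. A product with $K^\top$ is a coupled QP with the same matrix as~\eqref{eq:qp}, since $K^\top p=p-WG\tilde y$ for
\begin{equation}
\label{eq:adj}
\tilde y=\arg\min_y\ \tfrac12\|y\|_H^2-p^\top Gy\quad\text{s.t.}\quad Dy=0.
\end{equation}

Algorithm~\ref{alg:on} keeps the local iterates inside the tightened constraints and drives the average correction $y-\pi(y)$ to zero. It penalizes this correction by exponential multipliers~\cite{tseng} with an optimistic extrapolation~\cite{rakhlin}. The curvature of the local problems follows the multipliers. That device is Sherman's area convexity~\cite{sherman17}; a single-loop form for matrix games is given in~\cite{jt}. Those methods multiply by the entrywise absolute value of the game matrix, which is dense here. Inequality~\eqref{eq:dom} lets us use $S$ instead.

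\begin{algorithm}[htbp]
\caption{Online iteration for a measured state $x_0$.}
\label{alg:on}
\textbf{Parameters:} $\epsilon\in(0,1)$, $\bar\ell\in\mathbb N$, $c=1/64$, $\nu=\bar\ell\epsilon^2\bar J/(8n)$.\\
\textbf{Initialization:} $y_0=0$, $g_0=v_0=0$, $r_0=-\frac c\Lambda C\pi(0)$.\\
\textbf{For} $\ell=1,\dots,\bar\ell$:
\begin{enumerate}[leftmargin=12pt]
\item Update the multipliers locally:
\[
p_\ell^\pm=\nu\exp\Big(\pm\Big(r_{\ell-1}+\sum_{s=1}^{\ell-1}r_s\Big)-v_{\ell-1}\Big).
\]
\item Using \eqref{eq:adj}, compute
\[
g_\ell=g_{\ell-1}+\tfrac c\Lambda K^\top(p_\ell^+-p_\ell^-),\quad \omega_\ell=cS^\top(p_\ell^++p_\ell^-).
\]
\item Solve, in parallel over subsystems and times,
\[
y_\ell=\arg\min_{y\in(1-\epsilon)\Y}\ \ell J(y)+g_\ell^\top Cy+\tfrac12\omega_\ell^\top(Cy)^2.
\]
\item Using \eqref{eq:qp}, compute
\[
r_\ell=\tfrac c\Lambda C(y_\ell-\pi(y_\ell)),\qquad v_\ell=\tfrac c2S(Cy_\ell)^2.
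\]
\end{enumerate}
\textbf{Output:} $\hat y=\bar\ell^{-1}\sum_{\ell=1}^{\bar\ell}\pi(y_\ell)$.
\end{algorithm}

\subsubsection{Constraint Satisfaction Guarantees}
The following theorem gives the iteration budget.

\begin{Theorem}
\label{thm:iter}
Let Assumption~\ref{ass} hold, let $\V$ have width at most $\tau$, let $\epsilon\in(0,1)$, and let
\begin{equation}
\label{eq:budget}
\bar\ell\ \ge\ \frac{768\,\beta\sqrt\tau}{\epsilon}\,\ln(4n)\,\ln\frac{21n}{\epsilon^2}.
\end{equation}
For every $x_0\in(1-\epsilon)\mathcal X_N$, the output of Algorithm~\ref{alg:on} satisfies $D\hat y=e(x_0)$, $G\hat y\le(1-\epsilon/2)\one$, and
\begin{equation}
\label{eq:cost}
\sqrt{J(\hat y)}\le\sqrt{V_\epsilon(x_0)}+\epsilon\sqrt{\bar J}.
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:iter}. With $\tau$ from Lemma~\ref{lem:width}, the budget depends only on dimensions, the graph, $\beta$, and $\epsilon$. No warm start, controllability estimate, or multiplier bound is required. The cost guarantee is additive: the root-mean-square cost is within a fraction $\epsilon$ of its full range above the tightened optimum.

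\subsubsection{Closed-Loop Stability Analysis}
At time $t$, the controller runs Algorithm~\ref{alg:on} with $x_0=x(t)$. Its candidates are $\hat y$, $\pi(0)$, and, for $t\ge1$, the previous plan shifted by one step and padded with zeros. It selects the admissible candidate of least cost and applies its first input.

\begin{Theorem}
\label{thm:loop}
Under the assumptions of Theorem~\ref{thm:iter}, let $x(0)\in(1-\epsilon)\mathcal X_N$. In the nominal closed loop, an admissible candidate always exists, and $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t\ge0$. Moreover,
\[
\sum_{t=0}^\infty l(x(t),u(t))\le\|x(0)\|_Q^2+\Big(\sqrt{V_\epsilon(x(0))}+\epsilon\sqrt{\bar J}\Big)^2,
\]
and $\|x(t)\|\le c_1\gamma^t\|x(0)\|$ for constants $c_1$ and $\gamma<1$ that depend on the problem data but not on $x(0)$.
\end{Theorem}

Appendix~\ref{app:loop} deduces this from Theorem~\ref{thm:iter} by the standard argument of~\cite{smr}. Since Algorithm~\ref{alg:on} is cold-started, the guarantee applies afresh after any disturbance that leaves the state in $(1-\epsilon)\mathcal X_N$.

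\subsubsection{Implementation Details}
An iteration solves two coupled QPs, and one offline factorization serves all of them. Step~3) consists of $MN$ independent QPs with at most $\bar n$ variables each. For boxes and diagonal $Q,R$, it reduces to clipping. The relation $w[i,j]\le2^s$ is symmetric, and for fixed $i$ it defines an interval of indices $j$. A product with $S$ or $S^\top$ therefore takes one prefix sum and $O(n\log n)$ operations. No stopping test is used, and the candidates are compared once per sample.

\section{Illustrative Example}
\label{sec:ex}

We compare the scheme analytically with~\cite[Algorithm~1]{source}. For a convex cost $f$ and a fixed scaling $H\succ0$, that method iterates
\begin{equation}
\label{eq:aladin}
\begin{aligned}
y^\ell&=\arg\min_y f(y)+(\lambda^\ell)^\top Dy+\tfrac12\|y-\bar y^\ell\|_H^2,\\
\bar y^{\ell+1}&=\pi(2y^\ell-\bar y^\ell),\qquad\lambda^{\ell+1}=\lambda^\ell+\Delta\lambda,
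\end{aligned}
\end{equation}
where $\Delta\lambda$ is the multiplier of the coupled QP. Consider a chain of $M\ge2$ subsystems with states $(a_i,b_i)$ and dynamics
\[
a_i^+=2b_i+u_i,\qquad b_i^+=\begin{cases}4M(a_i-a_{i+1}),&i<M,\\ a_M/2,&i=M.\end{cases}
\]
All states and inputs are confined to $[-1,1]$, and $N=3$. The bound on $b_i$ acts as a tight spacing tolerance between neighbors.

\begin{Proposition}
\label{prop:sep}
Let $f$ be any closed proper convex cost minimized at the origin, and let $H\succ0$ be block diagonal over subsystems and times. There is $x_0\in\frac34\mathcal X_N$ with the following property. If \eqref{eq:aladin} starts from $\bar y^1=0$, $\lambda^1=0$, and the first input of $y^\ell$ or $\bar y^{\ell+1}$ is applied for some $\ell<\sqrt{M-1}/12$, then a constraint is violated by time $2$, whatever the later inputs.
\end{Proposition}

The proof is in Appendix~\ref{app:sep}. It covers hard local constraints and every choice of relaxed recentered barrier. For this plant, $\beta=1$, $n=14M$, and Lemma~\ref{lem:width} allows $\tau=18$. By Theorem~\ref{thm:loop}, $O(\log^2M)$ iterations of Algorithm~\ref{alg:on} prevent all violations from every state in $\frac34\mathcal X_N$.

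\section{Conclusion}
\label{sec:con}

The best peak gain of a coupled QP is controlled by the width of the problem, and we have determined its worst-case order. A computable scaling then gives an explicit budget for exact constraint satisfaction and nominal stability on $1-\epsilon$ times the feasible set. At fixed width, this budget is polylogarithmic in the horizon and in the number of subsystems.

The scheme still needs exact coupled solves. Its constants are large, and its dependence on $1/\epsilon$ favors interior-point methods for very small margins. Theorem~\ref{thm:gain}\,b) is a lower bound on the gain; we do not claim that the iteration count is optimal.

\appendices

\section{Proof of Theorem~\ref{thm:gain}}
\label{app:gain}

Let $E_\I$ be the coordinate projector onto $\I$, and put $\V^\I=E_\I\V$. Then $\V_\I\subseteq\V^\I$ and $\dim\V^\I-\dim\V_\I=\rho(\I)$. Let $P^\I$ be the orthogonal projector onto the orthogonal complement of $W^{1/2}\V_\I$ in $W^{1/2}\V^\I$. It has rank $\rho(\I)$.

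\begin{Lemma}
\label{lem:block}
The block $X=E_\I P_wE_{\I^c}$ has rank at most $\rho(\I)$, and
$\sum_{j\notin\I}(P_w)_{ij}^2\le P^\I_{ii}/4$ for all $i\in\I$.
\end{Lemma}

\emph{Proof.} The range of $X$ lies in $W^{1/2}\V^\I$. For $z\in W^{1/2}\V_\I$, we have $z^\top X=z^\top E_{\I^c}=0$. Hence $X=P^\I X$. Also $X=E_\I(P_w-I/2)E_{\I^c}$ has spectral norm at most $1/2$. Both claims follow. \hfill$\square$

\emph{Average gain.} Let $w>0$ with $\one^\top w=1$, let $P'=I-P_w$, and let $\sigma_i(w)$ be the $i$th absolute row sum of $K_w$. We claim that
\begin{equation}
\label{eq:avg}
\sum_iw_i\sigma_i(w)=\sum_{i,j}|P'_{ij}|\sqrt{w_iw_j}\le\Lambda_\star.
\end{equation}
Divide $[0,1]$ into consecutive intervals $T_i$ of length $w_i$. Define $\kappa(s,t)=P'_{ij}/\sqrt{w_iw_j}$ on $T_i\times T_j$, and $\kappa=0$ outside $[0,1]^2$. The sum in~\eqref{eq:avg} equals $\iint|\kappa|$. Moreover, $\kappa$ is the kernel of an orthogonal projector on $L^2[0,1]$ of rank at most $n$.

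Fix $\theta\in T_k$ and restrict $\kappa$ to $[0,\theta]\times[\theta,1]$. This is an off-diagonal block of an orthogonal projector, so its norm is at most $1/2$. It involves the entries $P'_{ij}$ with $i\le k\le j$. By Lemma~\ref{lem:block}, those with $j>k$ form a matrix of rank at most $\tau$, so the block has rank at most $\tau+1$. Its singular value decomposition reads
\[
\kappa(s,t)=\sum_{a=1}^{\tau+1}\mu_a\phi_a(s)\psi_a(t),\qquad s<\theta<t,
\]
with $0\le\mu_a\le1/2$ and step functions $\phi_a,\psi_a$ of unit $L^2$ norm. Cauchy--Schwarz gives
\[
\int_0^\infty|\kappa(\theta-u,\theta+u)|\,du\le\frac{\tau+1}2.
\]
The substitution $(s,t)=(\theta-u,\theta+u)$ has Jacobian $2$, and $\kappa$ is symmetric. Integration over $\theta\in[0,1]$ thus yields $\iint|\kappa|\le2(\tau+1)$.

The same block has squared Hilbert--Schmidt norm at most $(\tau+1)/4$. Integrating this bound over $\theta$ gives
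\[
\iint\kappa(s,t)^2|s-t|\,ds\,dt\le\frac{\tau+1}2\le\tau.
\]
On the part of $[0,1]^2$ where $|s-t|\ge\tau/n$, the integral of $1/|s-t|$ is at most $2\ln(n/\tau)$. The remaining part has area at most $2\tau/n$, and $\iint\kappa^2\le n$. Cauchy--Schwarz on the two parts gives
\[
\iint|\kappa|\le\sqrt{2\tau\ln(n/\tau)}+\sqrt{2\tau}\le2\sqrt{\tau(1+\ln(n/\tau))}.
\]
This proves~\eqref{eq:avg}.

\emph{Maximal gain.} Fix $\vartheta\in(0,1)$. On the compact convex set $\{w:\one^\top w=1,\ w\ge\vartheta\one/n\}$, put
\[
\alpha_i(w)=(1-\vartheta)\frac{w_i\sigma_i(w)}{\Lambda_\star}.
\]
By~\eqref{eq:avg}, $w\mapsto\alpha(w)+(1-\one^\top\alpha(w))\one/n$ maps this set continuously into itself. Brouwer's theorem gives a fixed point. There $w_i\ge\alpha_i(w)$, so $\sigma_i(w)\le\Lambda_\star/(1-\vartheta)$ for all $i$. Letting $\vartheta\to0$ proves a).

\emph{Lower bound.} Let $L\ge2$ be even and let $m\ge2$ be a power of two. Index $\mathbb R^{2^L}$ by binary strings in lexicographic order. Let $\mathcal E_k$ average over the strings that share their first $k$ bits. The range $\mathcal H_k$ of $\mathcal E_k-\mathcal E_{k-1}$ has a basis of $2^{k-1}$ Haar vectors supported on disjoint intervals. Set
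\[
\V_1=\bigoplus_{k=2,4,\dots,L}\mathcal H_k,\qquad Z_1=\mathcal E_0+2\sum_{k=1}^L(-\tfrac12)^k\mathcal E_k.
\]
If the longest common prefix of two strings has length $q$, the corresponding entry of $Z_1$ is $(-1)^q2^{-L}$. On $\mathcal H_k$ with $k$ even, $Z_1$ acts as the scalar $2\sum_{j=k}^L(-1/2)^j\ge2^{-k}$. Hence $\mathrm{tr}(Z_1|_{\V_1})\ge L/4$.

Let $Z_2$ be the symmetric Sylvester--Hadamard matrix of order $m$, divided by $m$. It has trace zero and eigenvalues $\pm m^{-1/2}$. Its positive eigenspace $\V_2$ has dimension $m/2$.

Take $\V=\V_1\otimes\V_2$, with coordinates ordered first by the string, and $Z=Z_1\otimes Z_2$. A cut splits at most one Haar interval per level, so $\V$ has width at most $Lm/4$. The matrix $Z$ preserves $\V$, has trace zero, and has entries $\pm1/(m2^L)$. Every projection $\Pi$ onto $\V$ therefore satisfies
\[
\|I-\Pi\|_\infty\ge|\mathrm{tr}(Z(I-\Pi))|=\mathrm{tr}(Z|_\V)\ge\frac{L\sqrt m}8.
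\]
Appending zero coordinates to $\V$ preserves both the width and this bound.

Now let $n\ge8$. Choose the largest even $L$ with $L\le2\tau$ and $2^L\le\max\{4,n/(2\tau)\}$. Then choose the largest power of two $m$ with $m\le4\tau/L$ and $m2^L\le n$. We have $L,m\ge2$. Since $n/2^L\ge\tau/4$, we also have $m\ge\tau/(4L)$. The lower bound is thus at least $\sqrt{\tau L}/16$, and $L$ is at least a constant multiple of $\min\{\tau,1+\ln(n/\tau)\}$. For $n<8$, take $\V=\{0\}$. This proves b). \hfill$\square$

\section{Proof of Theorem~\ref{thm:design}}
\label{app:design}

\emph{Potentials.} Let $\I$ be a prefix or a suffix of $\{1,\dots,n\}$, so that $\rho(\I)\le\tau$. Fix a basis matrix $U_0$ of $\V_\I$ and extend it to a basis matrix $U=[U_0\ U_1]$ of $\V^\I$. With empty determinants equal to one, define
\[
\Psi_\I(w)=\ln\det(U^\top WU)-\ln\det(U_0^\top WU_0).
\]
By the Schur complement formula, $\Psi_\I$ is the log-determinant of the quadratic form $\xi\mapsto\min_\eta\|U_1\xi+U_0\eta\|_W^2$ on $\mathbb R^{\rho(\I)}$. This form is monotone and homogeneous of degree one in $w$. Hence
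\begin{equation}
\label{eq:range}
\Psi_\I(w)-\Psi_\I(\one)\le\tau\ln(4n)\quad\text{if }w\le4n\one.
\end{equation}

Doubling $w_i$ leaves $\Psi_\I$ unchanged if $i\notin\I$. For $i\in\I$, let $b\in[0,1]$ be the $i$th diagonal entry of the orthogonal projector onto $W^{1/2}\V_\I$. By the matrix determinant lemma and Lemma~\ref{lem:block}, the doubling raises $\Psi_\I$ by
\begin{equation}
\label{eq:inc}
\ln\frac{1+b+P^\I_{ii}}{1+b}\ge\frac{P^\I_{ii}}4\ge\sum_{j\notin\I}(P_w)_{ij}^2.
\end{equation}

\emph{Termination.} Put $\Psi_k=\Psi_{\{1,\dots,k-1\}}+\Psi_{\{k+1,\dots,n\}}$. Exchanging sums gives
\[
m_i=\sum_{k>i}w_k\sum_{j\ge k}(P_w)_{ij}^2+\sum_{k<i}w_k\sum_{j\le k}(P_w)_{ij}^2.
\]
When $w_i$ is doubled, \eqref{eq:inc} therefore shows that the added weight satisfies
\begin{equation}
\label{eq:charge}
w_i<\frac{m_i}\Gamma\le\frac1\Gamma\sum_kw_k\,\Delta\Psi_k,
\end{equation}
where $\Delta\Psi_k\ge0$ is the increase of $\Psi_k$ in this step.

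Suppose that $\one^\top w\le2n$ before some doubling, and let $w'$ be the weights after it. Then $w'\le4n\one$, and $w'$ dominates all earlier weights. Summing~\eqref{eq:charge} over all doublings so far and using~\eqref{eq:range} gives
\[
\one^\top w'-n\le\frac{2\tau\ln(4n)}\Gamma\,\one^\top w'=\tfrac12\one^\top w'.
\]
Thus $\one^\top w'\le2n$, and this bound holds throughout by induction. Each doubling adds at least one, so there are at most $n$ of them.

\emph{Domination.} The interval $\{j:w[i,j]\le2^s\}$ has total weight at most $2^{s+1}$. Hence $S\one\le\one$. Since $1\le w[i,j]\le2n$, some $s$ in~\eqref{eq:S} satisfies $2^s\le2w[i,j]$. Consequently, $w_j/w[i,j]\le4(h+1)S_{ij}$.

The rows of $P'=I-P_w$ have Euclidean norm at most one. At termination, it follows that
\[
\sum_j(P'_{ij})^2w[i,j]\le w_i+m_i\le(1+\Gamma)w_i.
\]
By Cauchy--Schwarz,
\begin{align*}
(K_wz)_i^2&\le\frac1{w_i}\Big(\sum_j(P'_{ij})^2w[i,j]\Big)\sum_j\frac{w_jz_j^2}{w[i,j]}\\
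&\le4(h+1)(1+\Gamma)(Sz^2)_i.
\end{align*}
For $n\ge2$, we have $h+1\le2\ln(4n)$ and $1+\Gamma\le\frac92\tau\ln(4n)$. This gives~\eqref{eq:dom}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:iter}}
\label{app:iter}

Let $y^\star$ solve~\eqref{eq:mpc}. Define
\[
r(y)=\tfrac c\Lambda C(y-\pi(y))=\tfrac c\Lambda KC(y-y^\star),\quad v(y)=\tfrac c2S(Cy)^2,
\]
where the second expression for $r$ is~\eqref{eq:corr}. For $\ell\ge1$, put
\[
q_\ell=cS\big(C(y_\ell-y_{\ell-1})\big)^2,\qquad\delta_\ell=v_\ell-v_{\ell-1}.
\]
To treat both signs together, stack $p_\ell=(p_\ell^+,p_\ell^-)\in\mathbb R^{2n}$. Replace $r$ by $(r,-r)$, and replace each of $v,q,\delta$ by two copies of itself. Set $p_0=\nu\one$.

We have $\|Cy\|_\infty\le1$ on $\Y$. Thus \eqref{eq:dom} and $S\one\le\one$ give the entrywise bounds
\begin{equation}
\label{eq:small}
\begin{gathered}
|r_\ell|\le2c,\qquad0\le v_\ell\le c/2,\\
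(r_\ell-r_{\ell-1})^2\le cq_\ell,\qquad\delta_\ell^2\le cq_\ell.
\end{gathered}
\end{equation}
The last bound follows from $|\delta_\ell|\le cS|C(y_\ell-y_{\ell-1})|$ and Cauchy--Schwarz.

\emph{Local steps.} For $\ell\ge0$, the point $y_\ell$ minimizes
\[
F_\ell(y)=\ell J(y)+\sum_{s=1}^\ell p_s^\top r(y)+p_\ell^\top v(y)
\]
over $(1-\epsilon)\Y$. Optimality of $y_{\ell-1}$ and the curvature of the last term give
\[
F_{\ell-1}(y_\ell)\ge F_{\ell-1}(y_{\ell-1})+\tfrac12p_{\ell-1}^\top q_\ell.
\]
In addition,
\begin{align*}
F_\ell(y_\ell)-F_{\ell-1}(y_\ell)={}&J(y_\ell)+p_\ell^\top r_\ell-p_{\ell-1}^\top\delta_\ell\\
&+p_\ell^\top v_\ell-p_{\ell-1}^\top v_{\ell-1}.
\end{align*}
Sum these relations over $\ell$. Using $F_0(y_0)=0$, $v_0=0$, $v_{\bar\ell}\ge0$, $F_{\bar\ell}(y_{\bar\ell})\le F_{\bar\ell}(y^\star)$, and $r(y^\star)=0$, we obtain
\begin{equation}
\label{eq:primal}
\sum_{\ell=1}^{\bar\ell}J(y_\ell)+\Xi\le\bar\ell\,V_\epsilon(x_0)+\tfrac c2\one^\top p_{\bar\ell},
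\end{equation}
where
\[
\Xi=\sum_{\ell=1}^{\bar\ell}\Big(p_\ell^\top r_\ell-p_{\ell-1}^\top\delta_\ell+\tfrac12p_{\ell-1}^\top q_\ell\Big).
\]

\emph{Multiplier steps.} Define
\[
E_\ell=\nu\exp\Big(\sum_{s=1}^\ell r_s-v_\ell\Big),\qquad d_\ell=r_\ell-r_{\ell-1}-\delta_\ell,
\]
with $d_0=0$. We show that $\Xi\ge\one^\top(E_{\bar\ell}-E_0)$. Fix one of the $2n$ coordinates and suppress its index. By Step~1), for $\ell\ge1$,
\[
E_\ell=p_\ell\mathrm e^{d_\ell},\quad E_{\ell-1}=p_\ell\mathrm e^{-r_{\ell-1}},\quad p_\ell=p_{\ell-1}\mathrm e^{r_{\ell-1}+d_{\ell-1}}.
\]
By~\eqref{eq:small}, all these exponents have modulus at most $7c<\ln2$. In particular, $p_\ell\le2p_{\ell-1}$ and $p_\ell\le2E_\ell$.

For $|x|\le1$, we have $1+x+x^2/3\le\mathrm e^x\le1+x+x^2$ and $|\mathrm e^x-1|\le2|x|$. Therefore
\[
E_\ell-E_{\ell-1}\le p_\ell\big(r_\ell-\delta_\ell+d_\ell^2-r_{\ell-1}^2/3\big)
\]and
\begin{align*}
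(p_{\ell-1}-p_\ell)\delta_\ell&\le2p_\ell(|r_{\ell-1}|+|d_{\ell-1}|)|\delta_\ell|\\
&\le p_\ell\big(r_{\ell-1}^2/3+d_{\ell-1}^2+4\delta_\ell^2\big).
\end{align*}
Combining the two estimates gives
\[
E_\ell-E_{\ell-1}\le p_\ell r_\ell-p_{\ell-1}\delta_\ell+p_\ell(d_\ell^2+4\delta_\ell^2)+p_\ell d_{\ell-1}^2.
\]
By~\eqref{eq:small}, $d_\ell^2\le4cq_\ell$. The third term on the right is hence at most $16c\,p_{\ell-1}q_\ell$. The fourth vanishes for $\ell=1$ and is at most $16c\,p_{\ell-2}q_{\ell-1}$ otherwise. Since $32c=1/2$, summation over $\ell$ and over the coordinates proves the claim.

\emph{Conclusion.} Insert the claim into~\eqref{eq:primal}, and use $\frac c2p_{\bar\ell}\le\frac12E_{\bar\ell}$ and $\one^\top E_0=2n\nu=\bar\ell\epsilon^2\bar J/4$. This yields
\begin{equation}
\label{eq:key}
\sum_{\ell=1}^{\bar\ell}J(y_\ell)+\tfrac12\one^\top E_{\bar\ell}\le\bar\ell\Big(V_\epsilon(x_0)+\frac{\epsilon^2\bar J}4\Big).
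\end{equation}
Since $J\ge0$ and $V_\epsilon(x_0)\le\bar J$, every entry of $E_{\bar\ell}/\nu$ is at most $20n/\epsilon^2$. Both signs of $r$ occur in the stack, so
\[
\Big\|\sum_{\ell=1}^{\bar\ell}r_\ell\Big\|_\infty\le\ln\frac{20n}{\epsilon^2}+\frac c2\le\ln\frac{21n}{\epsilon^2}.
\]
Let $y_{\rm av}\in(1-\epsilon)\Y$ be the average of $y_1,\dots,y_{\bar\ell}$. By~\eqref{eq:budget},
\[
\|G(\hat y-y_{\rm av})\|_\infty\le\frac{\beta\Lambda}{c\,\bar\ell}\ln\frac{21n}{\epsilon^2}\le\frac\epsilon2.
\]
Thus $G\hat y\le(1-\epsilon/2)\one$. Also $D\hat y=e(x_0)$, because $\hat y$ is an average of solutions of~\eqref{eq:qp}.

Finally, \eqref{eq:key} and convexity give $J(y_{\rm av})\le V_\epsilon(x_0)+\epsilon^2\bar J/4$. Since $\hat y-y_{\rm av}\in\frac\epsilon2\Y$, we have $J(\hat y-y_{\rm av})\le\epsilon^2\bar J/4$. The triangle inequality for the norm $\sqrt J$ proves~\eqref{eq:cost}. \hfill$\square$

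\section{Proof of Theorem~\ref{thm:loop}}
\label{app:loop}

At $t=0$, the candidate $\hat y$ is admissible by Theorem~\ref{thm:iter}. Every admissible plan ends at the origin, so its shift is admissible for the next state. This gives existence of a candidate and constraint satisfaction at all times. It also shows that the coupled QPs remain solvable.

Let $\Phi_t$ be $\|x(t)\|_Q^2$ plus the cost of the selected plan. Comparison with the shifted plan gives
\[
\Phi_{t+1}\le\Phi_t-l(x(t),u(t)).
\]
Summing over $t$ and applying~\eqref{eq:cost} at $t=0$ proves the cost bound.

The candidate $\pi(0)$ is linear in $x_0$ on the subspace where $Dy=e(x_0)$ is solvable. For sufficiently small $x(t)$, it is therefore admissible and has cost $O(\|x(t)\|^2)$. For all other states, $\Phi_t\le\|x(t)\|_Q^2+\bar J$. Hence $\|x(t)\|_Q^2\le\Phi_t\le c_2\|x(t)\|_Q^2$ for some constant $c_2>1$. It follows that $\Phi_{t+1}\le(1-1/c_2)\Phi_t$, which gives the exponential estimate. \hfill$\square$

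\section{Proof of Proposition~\ref{prop:sep}}
\label{app:sep}

The block of $H$ for subsystem $i$ at time zero is a scalar $h_i$, which weights $u_{i,0}$. Choose $j$ with $h_j$ minimal. Let $x_0$ have $b_j=3/4$ and all other entries zero.

Take $u_{j,0}=-3/4$, $u_{i,0}=3/4$ for $i\ne j$, $u_{M,2}=-3/4$, and all other inputs zero. At time $1$, all $a_i=3/4$ and all $b_i=0$. At time $2$, the only nonzero state is $b_M=3/8$, and $x_3=0$. Hence $x_0\in\frac34\mathcal X_N$.

Now consider any trajectory from $x_0$ that obeys the constraints through time $2$. The bound $|u_{j,0}|\le1$ forces $a_{j,1}\ge1/2$. The bounds $|b_{i,2}|\le1$ force $|a_{i,1}-a_{i+1,1}|\le1/(4M)$. Thus $u_{i,0}=a_{i,1}\ge1/4$ for all $i\ne j$. Every vector $y$ with this first input satisfies
\begin{equation}
\label{eq:need}
\|y\|_H\ge\tfrac14\sqrt{(M-1)h_j}.
\end{equation}

Put $\zeta^\ell=\bar y^\ell-H^{-1}D^\top\lambda^\ell$. Then $y^\ell$ is the proximal point of $f$ at $\zeta^\ell$ in the $H$-norm. The optimality conditions of the coupled QP give
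\[
\bar y^{\ell+1}=\pi(2y^\ell-\zeta^\ell),\qquad\zeta^{\ell+1}=2\bar y^{\ell+1}-(2y^\ell-\zeta^\ell).
\]
The proximal map and its reflection are nonexpansive and fix the origin. The maps $\pi$ and $2\pi-\mathrm{id}$ are nonexpansive as well.

The vector whose only nonzero entry is $u_{j,0}=-3/2$ solves $Dy=e(x_0)$. Therefore $\|\pi(0)\|_H\le\frac32\sqrt{h_j}$, and so $\|\zeta^{\ell+1}\|_H\le\|\zeta^\ell\|_H+3\sqrt{h_j}$. Since $\zeta^1=0$, both $\|y^\ell\|_H$ and $\|\bar y^{\ell+1}\|_H$ are at most $3\ell\sqrt{h_j}$. For $\ell<\sqrt{M-1}/12$, neither vector satisfies~\eqref{eq:need}. \hfill$\square$

\end{document}
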